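# SHARP BOUNDS ON THE NUMBER OF LOCAL MINIMA IN ROBUST REGULARIZED LEAST-SQUARES WITH INDEFINITE WEIGHTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The min-max version of regularized least-squares with one norm-bounded uncertainty reduces to the minimization of a scalar function $G(\lambda)$. Sayed and Chen proved that $G$ has no local, non-global minima when the regularization and weighting matrices are positive-definite. This paper allows arbitrary symmetric matrices, assuming only that the worst-case cost grows quadratically. The results are expressed through an integer $\nu$ that never exceeds the total number of negative eigenvalues of the two matrices. A nonconstant $G$ has at most $2\nu+1$ local minima, end points included, and at most $\nu+1$ if the nominal cost is convex. Both bounds are attained for every $\nu$. Under two rank conditions, $\nu=0$ is also shown to be necessary and sufficient for local, non-global minima to be absent for all data.

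**Key words.** Regularization, least-squares, uncertainty, indefinite weights, inertia, secular function, local minima.

## 1. INTRODUCTION.

A basic step in many estimators and controllers is the solution of

$$\min_x\ \left[x^TQx+(Ax-b)^TW(Ax-b)\right], \tag{1.1}$$

where $A$ is $N\times n$, the matrices $Q$ and $W$ are symmetric, and all quantities are real. A unique solution exists exactly when $Q+A^TWA>0$. Neither weight has to be definite for this to happen, and indefinite weights are the rule in $H^\infty$ and game-theoretic designs [1].

When $\{A,b\}$ are uncertain, one can minimize the largest value of the cost over a set of perturbations. The case $Q=0$, $W=I$ was solved by convex programming in [2] and through a secular equation in [3]. Sayed, Nascimento and Cipparrone [4, 5] treated $Q>0$ and $W\ge0$, and reduced the design to the minimization of a function $G(\lambda)$ over a half-line. For $Q>0$ and $W>0$, Sayed and Chen [6] proved that $G$ is either constant or has a single local minimum. Unimodality under more general bounds on the perturbation is established in [5], again for weights without negative eigenvalues. In all of these works the worst-case cost is convex in $x$.

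This paper removes the sign conditions on $Q$ and $W$ from the theorem of [6]. The worst-case cost may then be nonconvex, and we ask only that it grow quadratically. We attach to the model an index $\nu$, which is at most the total number of negative eigenvalues of $Q$ and $W$, and prove the following statements. Minima at the two ends of the half-line are included throughout.

1. A nonconstant $G$ has at most $2\nu+1$ local minima. It has at most $\nu+1$ if $Q+A^TWA\ge0$.
2. Each bound is attained for every $\nu$.
3. Under two rank conditions, local, non-global minima are absent for all data if, and only if, $\nu=0$.

The theorem of [6] is contained in the case $\nu=0$, which also covers some models with indefinite weights. That case needs only a small change in the argument of [6]. The contributions here are the sharp counts for $\nu\ge1$ and the necessity in the third statement.

The closest counting results known to us concern trust-region problems. Martínez [7] showed that a quadratic function on a ball has at most one local, non-global minimizer. For a general quadratic constraint, Wang, Song and Xia [8] gave an example with two, and Ai, Zhang and Yuan [9] proved that two is the maximum when the two Hessians are jointly definite. Joint definiteness makes all poles of the secular function real. In the present problem the poles can be complex, and this is the main difficulty.

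We use two arguments to handle complex poles. The bound $2\nu+1$ comes from the partition of the plane by the curves on which a rational function is real, a device familiar from the work of Eremenko and Gabrielov [10], together with an elementary bound of Davenport and Schinzel [11]. The bound $\nu+1$ comes from Borchardt's determinant identity [12]. The problem is formulated in Sec. 2, two applications are described in Sec. 3, and the results are stated and proved in Sec. 4.

## 2. ROBUST LEAST-SQUARES WITH INDEFINITE WEIGHTS.

As in [4, 6], the perturbations to $\{A,b\}$ have the form

$$\begin{bmatrix}\delta A&\delta b\end{bmatrix}=H\Delta\begin{bmatrix}E_a&E_b\end{bmatrix},\qquad\|\Delta\|\le1,$$

where $H$ is $N\times m$ with $m\geq1$, and $\|\cdot\|$ is the Euclidean or spectral norm. The vector $y=\Delta(E_ax-E_b)$ ranges over a ball, so the worst-case cost is

$$f(x)=\max_{\|y\|\le\|E_ax-E_b\|}J(x,y),\qquad J(x,y)=x^TQx+(Ax-b+Hy)^TW(Ax-b+Hy). \tag{2.1}$$

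We call $\{Q,W,A,H,E_a\}$ the *model* and $\{b,E_b\}$ the *data*. Let $f_0$ and $J_0$ denote $f$ and $J$ for zero data. Our standing assumption is

$$f_0(x)>0\quad\text{for all }x\ne0. \tag{2.2}$$

The function $f_0$ is continuous and homogeneous of degree two, and $f(x)=f_0(x)+O(1+\|x\|)$. Thus (2.2) says that $f$ grows quadratically. It holds whenever $Q+A^TWA>0$, as is seen by taking $y=0$. If $f_0$ takes a negative value, then $f$ is unbounded below for all data.

Introduce the Lagrangian and the threshold

$$L(x,y,\lambda)=J(x,y)+\lambda\left(\|E_ax-E_b\|^2-\|y\|^2\right),\qquad\lambda_l=\max\{0,\lambda_{\max}(H^TWH)\}.$$

For $\lambda>\lambda_l$, define

$$W(\lambda)=W+WH(\lambda I-H^TWH)^{-1}H^TW,\qquad E(\lambda)=Q+\lambda E_a^TE_a+A^TW(\lambda)A,$$

$$C(x,\lambda)=\max_yL(x,y,\lambda)=x^TQx+\lambda\|E_ax-E_b\|^2+(Ax-b)^TW(\lambda)(Ax-b).$$

The reduction to a scalar problem is due to [4, 5]. We include a proof to show that it does not need definite weights.

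**THEOREM 2.1 (cf. [4, 5]).** *For all symmetric $Q$ and $W$,*

$$f(x)=\inf_{\lambda>\lambda_l}C(x,\lambda). \tag{2.3}$$

*Condition (2.2) holds if, and only if, there is an $\epsilon_0>0$ with $E(\lambda)\ge\epsilon_0I$ for all $\lambda>\lambda_l$. In that case, set*

$$x(\lambda)=E^{-1}(\lambda)\left[A^TW(\lambda)b+\lambda E_a^TE_b\right],\qquad G(\lambda)=C(x(\lambda),\lambda).$$

*Then $\min f=\inf G$ and*

$$C(x,\lambda)=G(\lambda)+(x-x(\lambda))^TE(\lambda)(x-x(\lambda)). \tag{2.4}$$

*Proof:* Clearly $C(x,\lambda)\ge f(x)$. Put $\phi=\|E_ax-E_b\|$. If $\phi=0$, then $C(x,\lambda)\to f(x)$ as $\lambda\to\infty$. If $\phi>0$, the optimality conditions for a quadratic function on a ball [13] provide a multiplier $\lambda_*\ge\lambda_l$ with $\max_yL(x,y,\lambda_*)=f(x)$. Hence $C(x,\lambda)\le f(x)+(\lambda-\lambda_*)\phi^2$ for $\lambda>\lambda_*$. This proves (2.3).

For zero data, (2.3) reads $f_0(x)=\inf_\lambda x^TE(\lambda)x$, which gives the second claim. The rest follows by completing squares. ∎

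The function $G$ is the one studied in [6]. It is rational and bounded below on $(\lambda_l,\infty)$. We extend it by its limits, which may be $+\infty$, to the compact interval $[\lambda_l,\infty]$. *Local minimizers of $G$ are always understood relative to this interval.* If $G$ is not constant, they are finite in number and strict.

This convention is needed even for definite weights. Take $Q=W=H=b=1$ and $A=0$. For $E_a=1$, $E_b=0$, we get $G(\lambda)=\lambda/(\lambda-1)$, whose only minimizer is $\lambda=\infty$. For $E_a=0$, $E_b=1$, the optimal cost is $4$, whereas evaluating $G(\lambda_l)$ with a pseudo-inverse, as written in [6], would give $2$. We read the theorem of [6] with the limiting values.

To define the index, write $\xi=\mathrm{col}(x,y)$ and

$$L(\xi,\lambda)=\xi^TM(\lambda)\xi-2\xi^Th(\lambda)+\chi(\lambda),$$

where $\chi(\lambda)=b^TWb+\lambda\|E_b\|^2$, $h(\lambda)=\mathrm{col}(A^TWb+\lambda E_a^TE_b,\ H^TWb)$, and

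$$M(\lambda)=M_0+\lambda M_1=\begin{bmatrix}Q+A^TWA+\lambda E_a^TE_a&A^TWH\\ H^TWA&H^TWH-\lambda I\end{bmatrix}.$$

For $\lambda>\lambda_l$, the $(2,2)$ block is negative-definite and its Schur complement is $E(\lambda)>0$. So $M(\lambda)$ is invertible and has $m$ negative eigenvalues. Also, $G(\lambda)$ is the value of $L(\cdot,\lambda)$ at its unique stationary point:

$$G(\lambda)=\chi(\lambda)-h^T(\lambda)M^{-1}(\lambda)h(\lambda). \tag{2.5}$$

Let $n_-(\cdot)$ denote the number of negative eigenvalues. The *index* of the model is

$$\nu\triangleq\min_{\lambda\in\mathbb R}\ n_-(M(\lambda)). \tag{2.6}$$

It does not depend on the data. By continuity $n_-(M(\lambda_l))\le m$, so the minimum is attained at some $\lambda_0\le\lambda_l$. Moreover,

$$\nu\le\min\{\,n_-(Q)+n_-(W),\ \ m,\ \ \mathrm{rank}\,E_a\,\}. \tag{2.7}$$

The first bound follows from $\xi^TM(0)\xi=J_0(x,y)$. For the third, (2.2) makes $Q+A^TWA$ positive-definite on $\ker E_a$. Hence $M(\lambda)$ is positive-definite on $\ker E_a\times\mathbb R^m$ for all sufficiently negative $\lambda$.

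## 3. TWO APPLICATIONS.

Both design problems discussed in [6] have variants with a few negative directions in the weights. By (2.7), the index is then small regardless of the size of the problem.

**3.1. State Regulation.** Consider one step of the uncertain system

$$x_{i+1}=(F+\delta F)x_i+(B+\delta B)u_i,\qquad\begin{bmatrix}\delta B&\delta F\end{bmatrix}=H\Delta\begin{bmatrix}E_u&E_f\end{bmatrix},$$

with cost $u_i^TQu_i+x_{i+1}^TPx_{i+1}$ and $Q>0$. Its worst case has the form (2.1) in the unknown $u_i$, with $A=B$, $W=P$, $b=-Fx_i$, $E_a=E_u$ and $E_b=-E_fx_i$.

Suppose the cost rewards large values of $k$ combinations of the state, such as a separation between two vehicles, so that $n_-(P)\le k$. If the nominal step is well posed, that is, $Q+B^TPB>0$, then Theorem 4.1 below allows a nonconstant $G$ at most $k+1$ local minima.

**3.2. State Estimation.** The robust filter of [14] applies (2.1), with positive-definite weights, at each measurement update. In $H^\infty$ estimation of a $k$-dimensional signal $Sx_i$, the quadratic cost contains a further term $-\gamma^{-2}\|\check s_i-Sx_i\|^2$, where $\check s_i$ is the proposed estimate and $\gamma$ is the performance level [1].

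For fixed $\check s_i$, this term is included by appending $k$ rows to $A$ and $b$, zero rows to $H$, and the block $-\gamma^{-2}I_k$ to $W$. Hence $\nu\le k$. For a scalar signal, and any $\gamma$ at which the nominal cost has a unique minimum, a nonconstant $G$ therefore has at most two local minima, whatever the state dimension.

## 4. THE LOCAL MINIMA OF $G(\lambda)$.

The main results are the following two theorems.

**THEOREM 4.1 (Number of local minima).** *Let $Q$ and $W$ be symmetric and assume (2.2).*

*(a) If $G$ is not constant, it has at most $2\nu+1$ local minimizers in $[\lambda_l,\infty]$.*

*(b) If $G$ is not constant and*

$$Q+A^TWA+\lambda_lE_a^TE_a\ge0, \tag{4.1}$$

*then it has at most $\nu+1$. Condition (4.1) holds, in particular, when the nominal cost in (1.1) is convex.*

*(c) For every $k\ge1$ there is a problem satisfying (2.2), with $\nu=k$, for which $G$ has exactly $2k+1$ local minimizers. There is also one with $Q+A^TWA>0$ and $\nu=k$ for which $G$ has exactly $k+1$. In both, $Q=-I_k$, $W=H=I_{k+1}$, and all the minimizers lie in $(\lambda_l,\infty)$.*

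**THEOREM 4.2 (Exact condition for uniqueness).** *Assume (2.2), and consider the statements:*

*(i) $\nu=0$.*

*(ii) $x^TQx+(Ax+Hy)^TW(Ax+Hy)\ge0$ whenever $\|y\|=\|E_ax\|$.*

*(iii) For all data $\{b,E_b\}$, every local minimizer of $G$ in $[\lambda_l,\infty]$ is global.*

*Then (i) and (ii) are equivalent, and they imply (iii). Moreover, if $M(\lambda_0)\ge0$, then $G$ is a convex function of $1/(\lambda-\lambda_0)$ for $\lambda>\lambda_l$. If $Q$ is invertible and $WH$ has full column rank, all three statements are equivalent.*

For an illustration, let $W=H=E_a=1$ and $A=2$. Then (2.2) means $Q>-9$, and (ii) means $Q\ge-1$. Thus the conclusion of [6] persists down to $Q=-1$, and it fails for suitable data whenever $-9<Q<-1$.

**4.1. Reduction to Simple Poles.** We shall work with real rational functions

$$g(z)=\kappa z+c_0+\sum_j\frac{r_j}{z-z_j},\qquad\kappa\ge0,\quad r_j\ne0,\quad z_j\text{ distinct}, \tag{4.2}$$

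and real points $\lambda_0<\lambda_1<t_1<\dots<t_{2k}$, with $k\ge1$, such that

$$\text{all real }z_j\text{ lie in }(-\infty,\lambda_1)\setminus\{\lambda_0\},\qquad(-1)^{i-1}g'(t_i)>0\quad(1\le i\le2k). \tag{4.3}$$

A real pole $z_j$ is called *regular* if $r_j(z_j-\lambda_0)>0$, and *irregular* otherwise. Let $\alpha$ be the number of irregular real poles, and $\beta$ the number of conjugate pairs of nonreal poles.

**LEMMA 1.** *Assume (2.2). If $G$ is not constant and has $k+1\ge2$ local minimizers, then there exist a function and points satisfying (4.2)–(4.3) with $\alpha+\beta\le\nu$. If (4.1) holds, one can also arrange that $\operatorname{Re}z_j<\lambda_1$ for all $j$.*

*Proof:* Between two consecutive local minimizers, $G$ begins by increasing and ends by decreasing. This gives points $\lambda_l<t_1<\dots<t_{2k}$ with $(-1)^{i-1}G'(t_i)>0$. Fix $\lambda_1\in(\lambda_l,t_1)$, and let $\lambda_0\le\lambda_l$ attain (2.6). For $0<\epsilon<\lambda_1-\lambda_l$, put

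$$M_\epsilon(z)=M(z)+\epsilon I+\epsilon(z-\lambda_0)\,\mathrm{diag}(I_n,0).$$

Its leading coefficient $\widetilde M_1=\mathrm{diag}(E_a^TE_a+\epsilon I,-I)$ is invertible. Take $\epsilon$ so small that $M_\epsilon(\lambda_0)$ is invertible with $\nu$ negative eigenvalues, and that replacing $M$ by $M_\epsilon$ in (2.5) preserves the signs of the derivatives at the $t_i$.

For real $z\ge\lambda_1$, the $(2,2)$ block of $M_\epsilon(z)$ is negative-definite and its Schur complement is at least $E(z)$. So $M_\epsilon(z)$ is invertible. Under (4.1), it is invertible throughout $\operatorname{Re}z\ge\lambda_1$, because the Hermitian part of $\mathrm{diag}(I,-I)M_\epsilon(z)$ is then block diagonal and positive-definite.

The discriminant of the polynomial $\det(S+z\widetilde M_1)$ is a polynomial in the symmetric matrix $S$. It is not identically zero, as one sees by taking $S$ diagonal in an eigenbasis of $\widetilde M_1$. We can therefore add to $M_\epsilon$ an arbitrarily small constant real symmetric matrix, and obtain a pencil $\widetilde M$ whose determinant has $n+m$ distinct roots $z_j$. The roots vary continuously, so all the preceding properties persist.

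Let $v_j$ be null vectors of $\widetilde M(z_j)$, chosen real for real roots and conjugate for conjugate roots. They form a basis. By symmetry $v_i^T\widetilde M_1v_j=0$ for $i\ne j$, and hence

$$v_i^T\widetilde M(z)v_j=\delta_{ij}\,d_j(z-z_j),\qquad d_j=v_j^T\widetilde M_1v_j\ne0. \tag{4.4}$$

After terms with $r_j=0$ are dropped, $g=\chi-h^T\widetilde M^{-1}h$ has the form (4.2), with

$$r_j=-\frac{(v_j^Th(z_j))^2}{d_j},\qquad\kappa=\|E_b\|^2-E_b^TE_a(E_a^TE_a+\epsilon I)^{-1}E_a^TE_b\ge0.$$

It satisfies (4.3) by construction.

For an irregular real pole, these formulas give $v_j^T\widetilde M(\lambda_0)v_j=d_j(\lambda_0-z_j)<0$. For a conjugate pair, scale $v_j$ by a complex number so that $v_j^T\widetilde M(\lambda_0)v_j=-1$. By (4.4), the quadratic form of $\widetilde M(\lambda_0)$ then takes the value $-1/2$ at $\operatorname{Re}v_j$. We have found $\alpha+\beta$ real vectors on which this form is negative, and by (4.4) they are mutually orthogonal for it. Thus $\alpha+\beta\le\nu$. ∎

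**4.2. The General Bound.** The next lemma shows that regular poles, however numerous, do not enter the count.

**LEMMA 2.** *Conditions (4.2)–(4.3) imply $k\le\alpha+2\beta$.*

*Proof:* Let $\mathbb C_+$ be the open upper half-plane. Its closure in the Riemann sphere is a closed disc. We count $\infty$ as a pole when $\kappa>0$. A *cell* is a connected component of

$$\{z\in\mathbb C_+:\ z\text{ is not a pole},\ \operatorname{Im}g(z)\ne0\},$$

and its *sign* is that of $\operatorname{Im}g$. The harmonic function $\operatorname{Im}g$ tends to zero at every boundary point of a cell that is not a pole. By the maximum principle, every cell has a pole on its boundary.

At each $t_i$ and at each pole on $\mathbb R\cup\{\infty\}$, the map $g$ is locally conformal and preserves the extended real line. A small half-disc at such a point therefore lies in a single cell, which is the only cell bordering the point. Its sign is that of $g'(t_i)$ at $t_i$, that of $-r_j$ at a real pole $z_j$, and positive at a pole at $\infty$. A pole in $\mathbb C_+$ borders at most two cells, since $1/g$ is a local coordinate there.

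Consider the disjoint boundary arcs

$$\Gamma_-=(\lambda_0,\lambda_1],\qquad\Gamma_+=\{\infty\}\cup(-\infty,\lambda_0).$$

Cells that border a regular pole in $\Gamma_-$ are negative. Give them all the label $\ominus$. Cells that border a regular pole in $\Gamma_+$, or a pole at $\infty$, are positive. Give them all the label $\oplus$. Every remaining cell borders an irregular or nonreal pole, and receives a label of its own. Including $\ominus$ and $\oplus$, there are at most $\alpha+2\beta+2$ labels, and each has a definite sign.

Give $t_i$ the label of its cell, give $t_0=\lambda_1$ the label $\ominus$, and give $t_{2k+1}=\infty$ the label $\oplus$. The labels of $t_0,\dots,t_{2k+1}$ form a word of length $2k+2$. Adjacent letters differ, since their signs alternate by (4.3).

This word has no subsequence $p,q,p,q$ with $p\ne q$. To see why, form for each label the union of its cells and its points $t_i$, adding the arc $\Gamma_-$ for $\ominus$ and the arc $\Gamma_+$ for $\oplus$. These sets are path-connected and pairwise disjoint. A subsequence $p,q,p,q$ would give two disjoint paths in a closed disc that join interlacing pairs of boundary points, which is impossible.

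A word on $s$ letters with these two properties has length at most $2s-1$ [11]. We recall the induction on the length. If the first letter $p$ does not recur, delete it. Otherwise write the word as $p\,U\,p\,V$, where $U$ is nonempty and does not contain $p$. The words $U$ and $pV$ have no letter in common. If they use $s_1$ and $s_2$ letters, the length is at most $1+(2s_1-1)+(2s_2-1)\le2s-1$.

It follows that $2k+2\le2(\alpha+2\beta+2)-1$. As $k$ is an integer, $k\le\alpha+2\beta$. ∎

Lemmas 1 and 2 give $k\le2\nu$, which proves Theorem 4.1(a).

**4.3. The Bound for Convex Nominal Costs.** When all poles lie to the left of the interval, a conjugate pair counts once instead of twice. We use Borchardt's identity [12], which states that

$$\det\left[\frac1{(t_i-s_l)^2}\right]=\det\left[\frac1{t_i-s_l}\right]\cdot\operatorname{per}\left[\frac1{t_i-s_l}\right] \tag{4.5}$$

for square matrices and complex numbers $t_i\ne s_l$. Here per denotes the permanent.

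**LEMMA 3.** *If (4.2)–(4.3) hold and $\operatorname{Re}z_j<\lambda_1$ for all $j$, then $k\le\alpha+\beta$.*

*Proof:* Suppose not. By discarding the last points $t_i$ if necessary, assume $k=\alpha+\beta+1$. Let $s_1=s$ be a variable and let $s_2=\lambda_0$. Let $(s_3,s_4),\dots,(s_{2k-1},s_{2k})$ be the pairs $(z_j,\bar z_j)$, one for each conjugate pair of poles and one for each irregular real pole. An irregular real pole is thus listed twice.

Let $\pi_i$ be the permanent obtained from the $2k\times2k$ matrix $[1/(t_i-s_l)]$ by deleting row $i$ and the first column. We claim that $\pi_i>0$. Expand it along the column of $s_2$ and the pairs of columns just listed. Each term is a product of a factor $1/(t-\lambda_0)>0$ and $2\times2$ permanents of the form

$$\frac1{(t-z)(t'-\bar z)}+\frac1{(t-\bar z)(t'-z)}=2\,\frac{(t-\operatorname{Re}z)(t'-\operatorname{Re}z)+(\operatorname{Im}z)^2}{|t-z|^2\,|t'-z|^2},$$

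where $t,t'$ are among the $t_i$. These are positive because $\operatorname{Re}z<\lambda_1$, which proves the claim.

Define

$$\Phi(s)=\frac{\prod_{l=2}^{2k}(s-s_l)}{\prod_{i=1}^{2k}(t_i-s)}\ \sum_{i=1}^{2k}\frac{\pi_i}{t_i-s}. \tag{4.6}$$

If $s_2,\dots,s_{2k}$ are distinct, Cauchy's determinant formula shows that $\Phi(s)$ is a nonzero constant times the right-hand side of (4.5). Expanding the left-hand side along its first column shows that $\Phi$ is a linear combination of the functions $(t_i-s)^{-2}$. Comparing coefficients at the double poles, we get

$$\Phi(s)=\sum_{i=1}^{2k}\frac{w_i}{(t_i-s)^2},\qquad w_i=\pi_i\,\frac{\prod_{l\ge2}(t_i-s_l)}{\prod_{l\ne i}(t_l-t_i)}. \tag{4.7}$$

By continuity, this identity remains valid when some of the $s_l$ coincide.

The sign of $w_i$ is $(-1)^{i-1}$, so (4.3) gives $\sum_iw_ig'(t_i)>0$. On the other hand, (4.2) and (4.7) give

$$\sum_iw_ig'(t_i)=\kappa\sum_iw_i-\sum_jr_j\Phi(z_j). \tag{4.8}$$

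The limit of $s^2\Phi(s)$ as $s\to\infty$ shows that $\sum_iw_i=-\sum_i\pi_i<0$. By (4.6), $\Phi$ vanishes at every irregular or nonreal pole. At a regular pole, $\Phi(z_j)$ has the sign of $z_j-\lambda_0$, so $r_j\Phi(z_j)>0$. Hence (4.8) is nonpositive, which is a contradiction. ∎

Lemmas 1 and 3 prove Theorem 4.1(b).

**4.4. Attainment of the Bounds.** For the examples we use the variable $\mu=1/\lambda$. The nonreal poles of $G$ and their residues can be assigned freely.

**LEMMA 4.** *Let $\zeta_1,\dots,\zeta_k$ be nonreal numbers and $\ell_1,\dots,\ell_k$ real polynomials of degree at most one. There is a problem satisfying (2.2), with $Q=-I_k$, $W=H=I_{k+1}$ and $A^TA=\mathrm{diag}(|1-\zeta_j|^2)$, for which $\lambda_l=1$ and*

$$G(1/\mu)=\frac1{\mu(1-\mu)}+\sum_{j=1}^k\frac{\ell_j(\mu)}{|\mu-\zeta_j|^2},\qquad0<\mu<1. \tag{4.9}$$

*Proof:* Put $a_j=|1-\zeta_j|$ and $e_j=|\zeta_j|$, and take

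$$A=\begin{bmatrix}0\\ \mathrm{diag}(a_j)\end{bmatrix},\quad E_a=\begin{bmatrix}0\\ \mathrm{diag}(e_j)\end{bmatrix},\quad b=\mathrm{col}(1,b_1,\dots,b_k),\quad E_b=\mathrm{col}(1,c_1,\dots,c_k).$$

Then $W(\lambda)=I/(1-\mu)$, and $E(\lambda)$ is diagonal with entries

$$-1+\frac{a_j^2}{1-\mu}+\frac{e_j^2}{\mu}=\frac{|\mu-\zeta_j|^2}{\mu(1-\mu)}\ge4(\operatorname{Im}\zeta_j)^2.$$

So (2.2) holds by Theorem 2.1. Minimizing $C$ over each coordinate of $x$ gives (4.9), with the numerators

$$(b_je_j-c_ja_j)^2-b_j^2\mu-c_j^2(1-\mu) \tag{4.10}$$

in place of the $\ell_j$.

Let $\theta_j$ be a square root of the nonreal number $|\zeta_j|^2-\zeta_j$. Then $|\theta_j|^2=a_je_j$ and $\bar\theta_j^{\,2}=a_j^2-1+\zeta_j$. The value of (4.10) at $\mu=\zeta_j$ is therefore $(b_j\theta_j-c_j\bar\theta_j)^2$. Since $\theta_j$ and $\bar\theta_j$ are linearly independent over the reals, we can choose real $b_j,c_j$ that make this value equal to $\ell_j(\zeta_j)$. Two real polynomials of degree at most one that agree at a nonreal point are identical. ∎

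*Proof of Theorem 4.1(c):* Write $V(\mu)=1/(\mu(1-\mu))$. Every function (4.9) tends to $+\infty$ at both ends of the interval, so its local minimizers are interior.

For the first example, fix $1/2<p_1<\dots<p_k<1$, so that $V'(p_j)>0$. For small $\omega>0$, take

$$\zeta_j=p_j+\mathrm i\omega,\qquad\ell_j(\mu)=16\,\omega^2V'(p_j)(\mu-p_j).$$

As $\omega\to0$, the derivative of (4.9) at $\mu=p_j+\omega u$ tends to

$$V'(p_j)\left[1+16\,\frac{1-u^2}{(1+u^2)^2}\right].$$

At $u=-4,-2,0,2,4$, this has the signs $+,-,+,-,+$. The derivative is also negative near $\mu=0$. For small $\omega$ it therefore changes from negative to positive at least $2k+1$ times.

For the second example, let

$$R(u)=\frac{(u-1)(u-2)\cdots(u-2k+1)}{(u^2+1)(u^2+4)\cdots(u^2+k^2)}.$$

At $u_i=i+1/2$, $0\le i\le2k-1$, this function is negative for even $i$ and positive for odd $i$. Since $R(u)\to0$ as $u\to\infty$, there is a $u_{2k}>u_{2k-1}$ with $R(u_{2k})<R(u_{2k-1})$. Fix $0<\eta<1/u_{2k}$ and take $\zeta_j=\mathrm i\eta j$. Then

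$$Q+A^TWA=\mathrm{diag}(\eta^2j^2)>0.$$

By partial fractions, for any $\sigma>0$ the $\ell_j$ can be chosen so that (4.9) equals $V(\mu)+\sigma R(\mu/\eta)$. For large $\sigma$ and each odd $i$, its value at $\eta u_i$ exceeds its values at $\eta u_{i-1}$ and $\eta u_{i+1}$. There are thus at least $k$ interior local maximizers, and at least $k+1$ local minimizers.

In both examples $\nu\le k$ by (2.7). Parts (a) and (b) now force $\nu=k$ and show that the counts are exact. ∎

**4.5. The Condition for Uniqueness.** We begin the proof of Theorem 4.2 with an expansion of $G$. Fix $\lambda_*>\lambda_l$, let $\xi_*=\mathrm{col}(x_*,y_*)$ be the stationary point of $L(\cdot,\lambda_*)$, and put

$$e_*=E_ax_*-E_b,\qquad u=\mathrm{col}(E_a^Te_*,-y_*).$$

For any increment $\delta=\mathrm{col}(\delta_x,\delta_y)$,

$$L(\xi_*+\delta,\lambda)=G(\lambda_*)+\delta^TM(\lambda)\delta+(\lambda-\lambda_*)\left(\|e_*\|^2-\|y_*\|^2+2u^T\delta\right).$$

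Taking the stationary value over $\delta$ gives, for all $\lambda>\lambda_l$,

$$G(\lambda)=G(\lambda_*)+(\lambda-\lambda_*)\left(\|e_*\|^2-\|y_*\|^2\right)-(\lambda-\lambda_*)^2\,u^TM^{-1}(\lambda)u. \tag{4.11}$$

*Equivalence of (i) and (ii).* Since $\xi^TM(\lambda)\xi=J_0(x,y)+\lambda(\|E_ax\|^2-\|y\|^2)$, statement (i) implies (ii). For the converse we use Finsler's lemma in the following form [15]: if $M_1$ is indefinite and $\xi^TM_0\xi\ge0$ whenever $\xi^TM_1\xi=0$, then $M_0+\lambda M_1\ge0$ for some real $\lambda$. It applies when $E_a\ne0$. When $E_a=0$, we have $\nu=0$ by (2.7).

*Consequences of (i).* Statement (iii) follows from Theorem 4.1(a). For convexity, let $M(\lambda_0)\ge0$, so that $\lambda_0\le\lambda_l$, and put $\tau=\lambda_*-\lambda_0>0$. By (4.11),

$$G'(\lambda_*)=\|e_*\|^2-\|y_*\|^2,\qquad\tfrac12G''(\lambda_*)=\min_{\delta_x}\max_{\delta_y}\left[\delta^TM(\lambda_*)\delta+2u^T\delta\right].$$

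Consequently,

$$\frac{G''(\lambda_*)}2+\frac{G'(\lambda_*)}\tau=\min_{\delta_x}\max_{\delta_y}\left[\delta^TM(\lambda_0)\delta+\tau\left\|E_a\delta_x+\frac{e_*}\tau\right\|^2-\tau\left\|\delta_y+\frac{y_*}\tau\right\|^2\right].$$

The choice $\delta_y=-y_*/\tau$ shows that this quantity is nonnegative. Multiplied by $2\tau^4$, it is the second derivative of $G$ with respect to $1/(\lambda-\lambda_0)$. For definite weights and $\lambda_0=0$, this inequality is implicit in Lemma 1 of [6].

*Necessity.* Let $Q$ be invertible and $WH$ have full column rank, and suppose that (ii) fails. Choose $\xi_0=\mathrm{col}(x_0,y_0)$ with $\xi_0^TM_1\xi_0=0$ and $\xi_0^TM_0\xi_0<0$. Given $\lambda_*>\lambda_l$, solve $H^TWr=\lambda_*y_0$ for $r$, and set

$$x_*=-Q^{-1}(A^TWr+\lambda_*E_a^TE_ax_0),\qquad b=Ax_*+Hy_0-r,\qquad E_b=E_a(x_*-x_0).$$

For these data, $\mathrm{col}(x_*,y_0)$ is the stationary point of $L(\cdot,\lambda_*)$. Moreover $e_*=E_ax_0$, $\|e_*\|=\|y_0\|$ and $u=M_1\xi_0$. Substituting $\lambda M_1=M(\lambda)-M_0$ in (4.11) gives

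$$G(\lambda)=G(\lambda_*)+\left(1-\frac{\lambda_*}\lambda\right)^2\psi(\lambda),\qquad\psi(\lambda)=\xi_0^TM_0\xi_0-\xi_0^TM_0M^{-1}(\lambda)M_0\xi_0. \tag{4.12}$$

The function $\psi$ does not depend on $\lambda_*$. With $D=\lambda I-H^TWH$ and $T=\mathrm{col}(I,D^{-1}H^TWA)$, block inversion yields

$$M^{-1}(\lambda)=TE^{-1}(\lambda)T^T-\mathrm{diag}(0,D^{-1}).$$

As $\lambda\to\infty$, the first term remains bounded and positive semi-definite, while the second tends to zero. So there are $\Lambda>\lambda_l$ and $0<\rho_1\le\rho_2$ such that $-\rho_2\le\psi\le-\rho_1$ on $[\Lambda,\infty)$.

Now choose $\lambda_*>\Lambda$ with $\rho_1(\lambda_*/\Lambda-1)^2>\rho_2$. By (4.12), $\lambda_*$ is a strict local maximizer of $G$. The minimum of $G$ over $[\lambda_*,\infty]$ is therefore attained in $(\lambda_*,\infty]$, at a local minimizer of $G$. Its value is at least $G(\lambda_*)-\rho_2$, whereas $G(\Lambda)<G(\lambda_*)-\rho_2$. This minimizer is not global, so (iii) fails. ∎

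**4.6. The Worst-Case Cost.** The counts carry over from the scalar parameter to the original unknown.

**COROLLARY 4.3.** *Assume (2.2) and that $G$ is not constant. Then $f$ has at most $2\nu+1$ local minimizers in $\mathbb R^n$, and at most $\nu+1$ under (4.1). The examples of Theorem 4.1(c) attain these bounds.*

*Proof:* Let $\bar x$ minimize $f$ on a ball of radius $\rho>0$ about $\bar x$. Since $C(\bar x,\cdot)$ is rational, (2.3) provides a $\bar\lambda\in[\lambda_l,\infty]$ such that $C(\bar x,\lambda)\to f(\bar x)$ as $\lambda\to\bar\lambda$. Put $d=\|x(\lambda)-\bar x\|$. For $t\in[0,1]$ with $td\le\rho$, equations (2.3)–(2.4) give

$$f(\bar x)\le C\big(\bar x+t(x(\lambda)-\bar x),\lambda\big)\le C(\bar x,\lambda)-\epsilon_0td^2.$$

Taking the largest such $t$ shows that $\min(d^2,\rho d)\to0$, so $x(\lambda)\to\bar x$. For $\lambda$ near $\bar\lambda$ we then have

$$f(\bar x)\le f(x(\lambda))\le G(\lambda)\le C(\bar x,\lambda).$$

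Thus $G(\bar\lambda)=f(\bar x)$, and $\bar\lambda$ is a local minimizer of $G$. It determines $\bar x$ as the limit of $x(\lambda)$, so the bounds follow from Theorem 4.1.

Conversely, let $\bar\lambda$ be an interior local minimizer of $G$, and put $\bar x=x(\bar\lambda)$. Each function $C(x,\cdot)$ is convex, being a maximum of affine functions. Since $C(\bar x,\cdot)\ge G$, with equality at the strict local minimizer $\bar\lambda$, this point is the unique minimizer of $C(\bar x,\cdot)$. In particular, $\bar x$ determines $\bar\lambda$.

For $x$ near $\bar x$, convexity and continuity show that $C(x,\cdot)$ attains its infimum near $\bar\lambda$. Hence $f(x)\ge G(\bar\lambda)=f(\bar x)$. Distinct interior local minimizers of $G$ therefore give distinct local minimizers of $f$. ∎

## 5. CONCLUDING REMARKS.

For robust least-squares problems whose worst-case cost grows quadratically, the uniqueness theorem of Sayed and Chen is the first case of a count governed by the index (2.6). A nonconstant $G$ has at most $2\nu+1$ local minima on $[\lambda_l,\infty]$, and at most $\nu+1$ when the nominal cost is convex. Neither bound can be lowered as a function of $\nu$, although a particular model of index $\nu$ need not attain it.

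When $Q$ is invertible and $WH$ has full column rank, feasibility of the matrix inequality $M(\lambda)\ge0$, in one scalar unknown, decides whether $G$ is free of local, non-global minima for all data. The test can be performed before any measurement is taken. The analysis concerns a single uncertainty block with the bound $\|E_ax-E_b\|$. It does not cover several blocks or the more general bounds of [5].
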